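\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,bm,booktabs}
\usepackage[round]{natbib}
\usepackage[dvipsnames]{xcolor}
\usepackage{tcolorbox}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\newtcolorbox{takeaway}{sharp corners,colback=ForestGreen!8!white,
  colframe=ForestGreen!70!black,fonttitle=\bfseries,title=Takeaway}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\Sph}{\mathbb S}
\newcommand{\xhat}{\hat{\bm x}}
\newcommand{\by}{\bm y}
\newcommand{\be}{\bm e}
\newcommand{\bv}{\bm v}
\newcommand{\gtilde}{\tilde{\bm g}}
\newcommand{\dist}{d_{\mathbb S}}
\newcommand{\grad}{\nabla_{\mathbb S}}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
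\newcommand{\inner}[2]{\left\langle#1,#2\right\rangle}
\newcommand{\thetacap}{\theta_{\mathrm{cap}}}

\title{From One Step to the Last Iterate:\\
A Short Proof of the Rotational Scheduling Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
What does it take to bound the last iterate of stochastic gradient descent (SGD)
on the sphere? \citet{graldi2026} obtained such a bound for geodesically convex
losses and arbitrary positive schedules. Their proof compares curve lengths under
the exponential map, and then recovers the final loss from a chain of weighted
tail averages. We prove the same theorem, with the same constants, using neither
tool. The geometry reduces to checking a convex function of one variable at the
two ends of an interval. The last iterate is handled by a backward induction whose
step adds two inequalities and uses their sum twice. The induction needs no
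averages, and it also avoids the moving reference points and proximal points of
the other Euclidean approaches. The complete proof takes about a page and relies
on no cited result. We also recover the bound-optimal schedule and its
linear-decay limit from one sum-of-squares identity.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

When a loss depends only on the direction of a parameter vector, gradient descent
is a motion on the unit sphere, and a schedule decides how much the vector turns
at each step. \citet{graldi2026} build a theory of scheduling on this observation
and use it to rank and design schedules for language-model pretraining. Their
main result is a last-iterate bound for normalized tangent steps on a spherical
cap \citep[Theorem~2.3]{graldi2026}.

The bound is easy to read: each step before the last is charged its squared
coefficient, divided by the sum of the coefficients that follow it. The known
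derivation reaches this form indirectly. It rewrites the update through the
exponential map and shows that this map is non-expansive. It then follows
\citet{defazio2023linear} and \citet{schaipp2025surprising} in bounding the
average loss on every tail of the run. This produces a double sum, which
collapses to the stated form only after its terms are regrouped.

Euclidean theory offers two alternatives to tail averages. One tracks a moving
convex combination of the iterates \citep{zamani2025exact,liu2024revisiting}. The
other tracks a Moreau envelope of the loss \citep{grimmer2026exact,condat2026exact}.
Each brings an auxiliary object whose properties would have to be carried over to
the sphere. App.~\ref{app:related} compares these approaches with ours. The
simplicity of the final formula suggests asking for less:
\begin{center}
\emph{Can the last-iterate bound be read directly from the progress of one step,\\
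using no points other than the iterates and the minimizer?}
\end{center}
It can. We take the bound itself, for the run restarted at step $k$, as an
induction hypothesis, and allow any iterate already visited to play the role of
the minimizer. Prepending a step creates one unwanted term, the loss at the new
starting point. Choosing that point as the comparator, in the very same
inequality, supplies the estimate that removes it.

\paragraph{Our Contributions.}
The bound, the optimal schedule, and its limit are due to \citet{graldi2026}. What
we add is a simpler way to prove them.
\begin{itemize}
\item \textbf{The last iterate by backward induction.} We pass from one-step
progress to the final bound without summing over tails or constructing any
auxiliary point. The single-sum form of the bound appears directly.
\item \textbf{Spherical geometry in one variable.} We obtain the distance
inequality for the normalized update from the convexity of $\arccos^2$, with no
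exponential map and no comparison theorem.
\item \textbf{The optimal schedule from an identity.} We write the excess cost of
any schedule as a sum of squares. The optimizer and its uniqueness follow at once,
and its linear limit follows from a harmonic sum.
\end{itemize}

\section{From One-Step Progress to the Last Iterate}
\label{sec:bound}

We first fix the model, in the notation of \citet{graldi2026}, and then state
their theorem and describe the new argument.

\subsection{Normalized Steps on a Spherical Cap}
\label{sec:model}

Let $\Sph$ be the unit sphere of $\R^N$, $N\geq2$, with distance
$\dist(\xhat,\by)=\arccos\inner{\xhat}{\by}$. The loss $L$ is defined on an open cap
\[
 \mathcal C=\{\xhat\in\Sph:\dist(\xhat,\bm c)<\thetacap\},
 \qquad \bm c\in\Sph,\quad 0<\thetacap\leq\pi/2.
\]
Any two points $\xhat,\by\in\mathcal C$ satisfy
\begin{equation}
 \by=\cos\rho\;\xhat+\sin\rho\;\be,
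 \qquad \rho:=\dist(\xhat,\by)<2\thetacap\leq\pi,
 \label{eq:polar}
\end{equation}
where $\be\perp\xhat$ is a uniquely determined unit vector if $\rho>0$, and we
put $\be=0$ if $\rho=0$. The shortest arc between them is
$a\mapsto\cos a\;\xhat+\sin a\;\be$ for $0\leq a\leq\rho$. It stays in
$\mathcal C$, because it is the radial projection of a segment in the convex cone
$\{\bm u:\inner{\bm u}{\bm c}>\norm{\bm u}\cos\thetacap\}$.

The loss is \emph{geodesically convex} if it is a convex function of $a$ along
each such arc. For differentiable $L$, the derivative at $a=0$ is
$\inner{\grad L(\xhat)}{\be}$, where $\grad L$ is the spherical gradient. A convex
function lies above its tangent line, so
\begin{equation}
 \inner{\grad L(\xhat)}{\rho\be}\leq L(\by)-L(\xhat).
 \label{eq:support}
\end{equation}

Given coefficients $s_1,\ldots,s_T>0$ and random tangent vectors
$\gtilde_t\perp\xhat_t$, the algorithm is
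\begin{equation}
 \xhat_{t+1}=\frac{\xhat_t-s_t\gtilde_t}{\sqrt{1+s_t^2\norm{\gtilde_t}^2}}.
 \label{eq:update}
\end{equation}
We write $\mathcal F_t$ for the history before $\gtilde_t$ is drawn, so that
$\xhat_1,\ldots,\xhat_t$ are $\mathcal F_t$-measurable. The scale, shape, and
shape cost of the schedule are
\begin{equation}
 M:=\sum_{t=1}^Ts_t,\qquad \omega_t:=\frac{s_t}{M},\qquad
 C_T(\omega_{1:T}):=\omega_T+\sum_{k=1}^{T-1}
 \frac{\omega_k^2}{\sum_{t=k+1}^T\omega_t}.
 \label{eq:cost}
\end{equation}

\subsection{The Last-Iterate Bound by Backward Induction}

\begin{theorem}[Last-iterate bound; Theorem~2.3 of \citealp{graldi2026}]
\label{thm:main}
Suppose that $L:\mathcal C\to\R$ is differentiable, geodesically convex, and
minimized at $\xhat^\star\in\mathcal C$. Fix $T\geq1$, a deterministic starting
point $\xhat_1$, and deterministic coefficients $s_1,\ldots,s_T>0$. Suppose that
there is a constant $G$ such that the iteration \eqref{eq:update} satisfies, for
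$1\leq t\leq T$ and almost surely,
\[
 \xhat_t\in\mathcal C,\qquad
 \inner{\gtilde_t}{\xhat_t}=0,\qquad
 \E[\gtilde_t\mid\mathcal F_t]=\grad L(\xhat_t),\qquad
 \E\norm{\gtilde_t}^2\leq G^2.
\]
Then, with $D:=\dist(\xhat_1,\xhat^\star)$,
\begin{equation}
 \E[L(\xhat_T)-L(\xhat^\star)]
 \leq\frac{D^2}{2M}+\frac{(1+\thetacap)G^2M}{2}\,C_T(\omega_{1:T}).
 \label{eq:main}
\end{equation}
\end{theorem}

\begin{proof}[Proof sketch]
For a step of fixed length, the squared distance from the new point to a
comparator $\by$ is convex in the component of the step along $\be$. It is
therefore enough to examine the steps straight toward and straight away from
$\by$. With \eqref{eq:support}, this gives one-step progress up to an error
$\varepsilon_t=\frac12(1+\thetacap)G^2s_t^2$.

Let $S_k=s_k+\cdots+s_T$, and let $B_k$ be $\E L(\xhat_T)$ minus the charges that
\eqref{eq:main} assigns to steps $k,\ldots,T$. The bound for the run restarted at
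step $k$ reads $S_k\,\E[B_k-L(\by)]\leq\frac12\E\dist(\xhat_k,\by)^2$. Adding
one-step progress to this statement at $k+1$ gives
\[
 S_{k+1}\,\E[B_k-L(\by)]+s_k\,\E[L(\xhat_k)-L(\by)]
 \leq\tfrac12\E\dist(\xhat_k,\by)^2.
\]
At $\by=\xhat_k$ this says $B_k\leq\E L(\xhat_k)$. Inserting that fact into the
second term gives the statement at $k$. App.~\ref{app:proof} contains the
complete proof.
\end{proof}

The original statement also asks that $\xhat_{T+1}\in\mathcal C$. We omit this
hypothesis because it is never used. Table~\ref{tab:comparison} compares the two
proofs by their ingredients, since length also reflects the level of detail.

\begin{table}[htbp]
\centering
\small
\begin{tabular}{p{.14\linewidth}p{.46\linewidth}p{.29\linewidth}}
\toprule
Task & \citet[Apps.~B.2--B.4]{graldi2026} & This paper\\
\midrule
Distance after one step
& Construct the exponential and logarithm maps; prove non-expansion by comparing
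curve lengths; convert the update to an exponential step and back.
& Check a convex function at two endpoints.\\[3pt]
Last iterate
& Sum over each tail; bound the full average; express the final loss through
differences of tail averages; bound each difference; regroup a double sum and
telescope its coefficients.
& Add two inequalities and use their sum twice.\\
\bottomrule
\end{tabular}
\caption{The parts of the proof that are replaced. Both proofs use
\eqref{eq:support}, conditional unbiasedness, the estimate
$\chi-\arctan\chi\leq\chi^2/4$, and iterates as comparators.}
\label{tab:comparison}
\end{table}

\begin{takeaway}
Once past iterates are allowed as comparators, the last-iterate bound is its own
induction hypothesis.
\end{takeaway}

\section{The Optimal Schedule by Completing Squares}
\label{sec:schedule}

For $D,G>0$, the minimum over $M$ of the right side of \eqref{eq:main} is
$DG\sqrt{(1+\thetacap)C_T(\omega_{1:T})}$, by the arithmetic--geometric mean
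inequality. The best shape is thus the minimizer of $C_T$, which
\citet[Theorem~3.2, Corollary~3.3, and Proposition~3.4]{graldi2026} determine.
These results also have short proofs, which are independent of
Section~\ref{sec:bound} apart from the definition \eqref{eq:cost}.

\subsection{An Identity for the Shape Cost}

Write $W_k:=\sum_{t=k}^T\omega_t$, and define numbers $c_n>0$ and $r_n>1$ by
\begin{equation}
 c_1=1,\qquad r_n=\sqrt{1+c_n},\qquad c_{n+1}=2(r_n-1).
 \label{eq:recursion}
\end{equation}

\begin{theorem}[Excess cost and the unique optimizer]
\label{thm:schedule}
Every positive schedule $\omega_{1:T}$ with unit sum satisfies
\begin{equation}
 C_T(\omega_{1:T})=c_T+\sum_{k=1}^{T-1}\frac{(W_k-r_{T-k}W_{k+1})^2}{W_{k+1}}.
 \label{eq:squares}
\end{equation}
The minimum of $C_T$ is therefore $c_T$, and its only minimizer is given by
\begin{equation}
 W_k^\star=\prod_{n=T-k+1}^{T-1}\frac1{r_n},\qquad
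 \omega_k^\star=W_k^\star\Bigl(1-\frac1{r_{T-k}}\Bigr)\quad(k<T),\qquad
 \omega_T^\star=W_T^\star.
 \label{eq:optimizer}
\end{equation}
\end{theorem}
\begin{proof}[Proof sketch]
The $k$th summands of \eqref{eq:cost} and \eqref{eq:squares} differ by a linear
expression in $W_k$ and $W_{k+1}$. By \eqref{eq:recursion}, these expressions
telescope. See App.~\ref{app:squares}.
\end{proof}

\subsection{Linear Decay from a Harmonic Sum}

The product in \eqref{eq:optimizer} also determines the shape at long horizons.

\begin{proposition}[Long-horizon limit]
\label{prop:linear}
As $T\to\infty$, we have $Tc_T\to4$ and, for each fixed $0\leq\tau<1$,
\[
 T\,\omega^\star_{1+\lfloor\tau(T-1)\rfloor}\longrightarrow2(1-\tau).
\]
\end{proposition}
\begin{proof}[Proof sketch]
Since $\log r_n\sim2/n$, taking logarithms turns the product into twice a harmonic
sum, up to a vanishing error. See App.~\ref{app:linear}.
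\end{proof}

\begin{takeaway}
A schedule pays one square for each step at which the ratio $W_k/W_{k+1}$ departs
from $r_{T-k}$. Making every square vanish gives linear decay in the limit.
\end{takeaway}

\section{Conclusion}

We proved the spherical last-iterate bound of \citet{graldi2026} in full, from a
scalar convexity check and a backward induction. The sphere enters only through
the one-step inequality. The induction uses no geometry, so it applies unchanged
to any other method that satisfies an inequality of the same form.

\section*{AI Use Statement}

An AI system developed the proofs and wrote this paper. The proofs have not been
checked with a proof assistant.

\begin{thebibliography}{99}

\bibitem[Condat and Richt\'arik(2026)]{condat2026exact}
L.~Condat and P.~Richt\'arik.
Exact last-iterate bounds and optimal stepsizes for proximal stochastic gradient
descent. arXiv:2611.32428, 2026.

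\bibitem[Defazio et~al.(2023)]{defazio2023linear}
A.~Defazio, A.~Cutkosky, H.~Mehta, and K.~Mishchenko.
Optimal linear decay learning rate schedules and further refinements.
arXiv:2310.07831, 2023.

\bibitem[Graldi et~al.(2026)]{graldi2026}
J.~Graldi, A.~Orvieto, and A.~Koloskova.
From learning rates to rotational schedules: Finite-horizon theory on the sphere.
arXiv:2611.29579, 2026.

\bibitem[Grimmer and Shen(2026)]{grimmer2026exact}
B.~Grimmer and Q.~Shen.
Exact theory and optimal stepsizes for stochastic gradient descent in smooth
convex minimization. arXiv:2610.42048, 2026.

\bibitem[Liu and Zhou(2024)]{liu2024revisiting}
Z.~Liu and Z.~Zhou.
Revisiting the last-iterate convergence of stochastic gradient methods.
In \emph{ICLR}, 2024. arXiv:2312.08531.

\bibitem[Orabona(2020)]{orabona2020}
F.~Orabona.
Last iterate of SGD converges (even in unbounded domains). Blog post, 2020.

\bibitem[Ou et~al.(2026)]{ou2026}
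W.~Ou, A.~Paudice, and X.~Wang.
Nearly tight almost sure convergence rates for the last iterate of SGD.
arXiv:2611.24151, 2026.

\bibitem[Schaipp et~al.(2025)]{schaipp2025surprising}
F.~Schaipp, A.~H\"agele, A.~Taylor, U.~\c{S}im\c{s}ekli, and F.~Bach.
The surprising agreement between convex optimization theory and learning-rate
scheduling for large model training. In \emph{ICML}, 2025. arXiv:2501.18965.

\bibitem[Shamir and Zhang(2013)]{shamir2013}
O.~Shamir and T.~Zhang.
Stochastic gradient descent for non-smooth optimization: Convergence results and
optimal averaging schemes. In \emph{ICML}, 2013. arXiv:1212.1824.

\bibitem[Zamani and Glineur(2025)]{zamani2025exact}
M.~Zamani and F.~Glineur.
Exact convergence rate of the last iterate in subgradient methods.
\emph{SIAM Journal on Optimization}, 35(3):2182--2201, 2025. arXiv:2307.11134.

\bibitem[Zhang and Sra(2016)]{zhangsra2016}
H.~Zhang and S.~Sra.
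First-order methods for geodesically convex optimization.
In \emph{COLT}, 2016. arXiv:1602.06053.

\bibitem[Zhang(2004)]{zhang2004}
T.~Zhang.
Solving large scale linear prediction problems using stochastic gradient descent
algorithms. In \emph{ICML}, 2004.

\end{thebibliography}

\appendix

\section{Related Work}
\label{app:related}

\paragraph{Tail averages.}
The idea of using an iterate as the comparator, so that the initial distance
vanishes, goes back to \citet{zhang2004} and \citet{shamir2013}. Our induction
borrows it. In those works and in their extensions to more general step sizes
\citep{orabona2020,defazio2023linear,schaipp2025surprising}, it controls the
average loss on a tail, and a separate argument links these averages to the final
loss. \citet{graldi2026} follow this route, and theirs is the only earlier proof
of Theorem~\ref{thm:main} that we know. We make the same choice of comparator in
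an inequality that already contains the final loss, so no averages arise.

\paragraph{Moving reference points.}
\citet[Lemma~2.1]{zamani2025exact} measure distance to a running convex
combination of the minimizer and the iterates. They bound its loss by Jensen's
inequality and choose the weights so that the intermediate losses cancel.
\citet{liu2024revisiting} extend the method to stochastic problems, and
\citet{grimmer2026exact} run a forward induction with a related auxiliary
sequence. Our induction forms no combinations of points and uses no convexity
beyond what is in the one-step inequality.

\paragraph{Moreau envelopes.}
\citet[Sec.~2.1]{grimmer2026exact} interpret their induction through a Moreau
envelope whose parameter is twice the remaining step-size sum.
\citet[Sec.~3]{condat2026exact} make that envelope the potential, and
\citet{ou2026} use an envelope to prove almost sure rates. The envelope potential
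is the closest relative of our argument. Indeed, our hypothesis
\eqref{eq:hypothesis} is a lower bound on the expectation of
$L(\by)+\dist(\xhat_k,\by)^2/(2S_k)$, the expression that an envelope minimizes.
The analysis of \citet{condat2026exact} works in a Hilbert space with the
minimizers of such expressions, their optimality conditions, and the regularity
of the envelope. These facts would need separate justification on the cap, which
is open and on which squared distance can fail to be geodesically convex. Our
proof never minimizes, so it needs none of them. The reference-point and envelope
methods do yield exact worst-case constants in their Euclidean settings. We make
no such claim for \eqref{eq:main}.

\paragraph{Spherical comparison and schedule optimization.}
For exponential steps, the one-step distance inequality is a case of Toponogov's
comparison theorem; see \citet[Corollary~8]{zhangsra2016} for its use in
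optimization. \citet{graldi2026} prove it on the sphere and transfer it to
normalized steps. Lemma~\ref{lem:distance} is their resulting inequality, and we
keep their estimate of $\chi-\arctan\chi$. The convexity of $\arccos^2$, which
replaces the rest, is a standard calculus fact. The identity \eqref{eq:squares}
completes the square in their recursive minimization, and the short proof of
$c_n\sim4/n$ below is theirs. \citet[Sec.~5]{condat2026exact} give an exact
decomposition of the excess cost for a related Euclidean scheduling problem.

\section{Proof of the Last-Iterate Bound}
\label{app:proof}

We work under the assumptions of Theorem~\ref{thm:main}. From the main text we
use only the setup of Section~\ref{sec:model}.

\paragraph{Proof outline.}
\begin{enumerate}
\item \textbf{One normalized step (App.~\ref{app:distance}).} We bound the new
squared distance by checking two extreme directions.
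\item \textbf{The whole run (App.~\ref{app:induction}).} We take expectations and
induct from the last step to the first.
\end{enumerate}

\subsection{The Distance after a Normalized Step}
\label{app:distance}

\begin{lemma}[Distance inequality]
\label{lem:distance}
Let $\xhat,\by,\rho,\be$ be as in \eqref{eq:polar}, let $\bv\perp\xhat$, and put
$\xhat^+=(\xhat-\bv)/\sqrt{1+\norm{\bv}^2}$. Then
\[
 \dist(\xhat^+,\by)^2\leq\rho^2+2\inner{\bv}{\rho\be}+(1+\thetacap)\norm{\bv}^2.
\]
\end{lemma}
\begin{proof}
Put $\chi=\norm{\bv}$, $\phi=\arctan\chi$, and
$p=\inner{\bv}{\be}\in[-\chi,\chi]$. We compute $\inner{\xhat^+}{\by}$ from
\eqref{eq:polar}. As $\rho/2<\thetacap$, it suffices to show that
\begin{equation}
 \arccos^2\!\left(\frac{\cos\rho-p\sin\rho}{\sqrt{1+\chi^2}}\right)
 \leq\rho^2+2\rho p+\Bigl(1+\frac\rho2\Bigr)\chi^2
 \qquad\text{for }-\chi\leq p\leq\chi.
 \label{eq:scalar}
\end{equation}
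The argument of $\arccos^2$ is affine in $p$ and equals $\cos(\rho\pm\phi)$ at
$p=\pm\chi$. The function $\arccos^2$ is convex on $[-1,1]$, because its
derivative at $\cos a$ is $-2a/\sin a$, which decreases in $a\in(0,\pi)$ and hence
increases in $\cos a$. So the left side of \eqref{eq:scalar} is convex in $p$
while the right side is affine, and only $p=\pm\chi$ need be checked. There, since
$\arccos(\cos a)\leq|a|$ for every real $a$, the left side is at most
\[
 (\rho\pm\phi)^2\leq\rho^2\pm2\rho\chi+2\rho(\chi-\phi)+\chi^2,
\]
where we used $0\leq\phi\leq\chi$. Finally,
$\chi-\phi=\int_0^\chi\frac{a^2}{1+a^2}\,\mathrm da
\leq\int_0^\chi\frac a2\,\mathrm da=\chi^2/4$.
\end{proof}

\subsection{From the Last Step Back to the First}
\label{app:induction}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For $1\leq k\leq T$, set
\[
 S_k:=\sum_{t=k}^Ts_t,\qquad
 \varepsilon_k:=\tfrac12(1+\thetacap)G^2s_k^2,\qquad
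 \mathcal Y_k:=\{\xhat^\star,\xhat_1,\ldots,\xhat_k\}.
\]
Thus $\mathcal Y_k$ is a finite list of $\mathcal F_k$-measurable random points of
$\mathcal C$.

\medskip
\emph{Step 1: expected progress.}
Let $\by\in\mathcal Y_k$, and define $\rho,\be$ by \eqref{eq:polar} with
$\xhat=\xhat_k$. The vector $\rho\be$ is bounded and $\mathcal F_k$-measurable. So
$\inner{\gtilde_k}{\rho\be}$ is integrable, and by unbiasedness and
\eqref{eq:support},
\[
 \E[\inner{\gtilde_k}{\rho\be}\mid\mathcal F_k]
 =\inner{\grad L(\xhat_k)}{\rho\be}\leq L(\by)-L(\xhat_k).
\]
For $\by=\xhat^\star$, this bounds the nonnegative variable
$L(\xhat_k)-L(\xhat^\star)$ by an integrable one. Hence all expected losses below
are finite. Applying Lemma~\ref{lem:distance} with $\bv=s_k\gtilde_k$ and taking
expectations now gives
\begin{equation}
 s_k\,\E[L(\xhat_k)-L(\by)]-\varepsilon_k
 \leq\tfrac12\E\dist(\xhat_k,\by)^2-\tfrac12\E\dist(\xhat_{k+1},\by)^2
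 \qquad(\by\in\mathcal Y_k).
 \label{eq:progress}
\end{equation}

\medskip
\emph{Step 2: backward induction.}
Define the numbers
\[
 B_k:=\E L(\xhat_T)-\frac{\varepsilon_T}{s_T}
      -\sum_{t=k}^{T-1}\frac{\varepsilon_t}{S_{t+1}}.
\]
We claim that, for $k=T,T-1,\ldots,1$,
\begin{equation}
 S_k\,\E[B_k-L(\by)]\leq\tfrac12\E\dist(\xhat_k,\by)^2
 \qquad(\by\in\mathcal Y_k).
 \label{eq:hypothesis}
\end{equation}
For $k=T$, this is \eqref{eq:progress} with its last term dropped. Let $k<T$, and
assume the claim at $k+1$. It covers every $\by\in\mathcal Y_k$, because
$\mathcal Y_k\subseteq\mathcal Y_{k+1}$. Add it to \eqref{eq:progress} and use
$S_{k+1}B_{k+1}-\varepsilon_k=S_{k+1}B_k$ to obtain
\begin{equation}
 S_{k+1}\,\E[B_k-L(\by)]+s_k\,\E[L(\xhat_k)-L(\by)]
 \leq\tfrac12\E\dist(\xhat_k,\by)^2
 \qquad(\by\in\mathcal Y_k).
 \label{eq:twice}
\end{equation}
The choice $\by=\xhat_k$ shows that $B_k\leq\E L(\xhat_k)$. We may therefore
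replace $\E L(\xhat_k)$ by $B_k$ in the second term of \eqref{eq:twice}, for every
$\by\in\mathcal Y_k$. Since $S_{k+1}+s_k=S_k$, this proves \eqref{eq:hypothesis}.

At $k=1$ and $\by=\xhat^\star$, the claim is $B_1-L(\xhat^\star)\leq D^2/(2M)$,
that is,
\[
 \E[L(\xhat_T)-L(\xhat^\star)]
 \leq\frac{D^2}{2M}+\frac{(1+\thetacap)G^2}{2}
 \left[s_T+\sum_{t=1}^{T-1}\frac{s_t^2}{S_{t+1}}\right].
\]
The bracket equals $M\,C_T(\omega_{1:T})$, which gives \eqref{eq:main}.
\end{proof}

\begin{remark}
Apart from \eqref{eq:progress}, Step~2 uses only that the squared distance is
nonnegative and vanishes when its arguments agree. The errors $\varepsilon_k$ may
be arbitrary. For instance, one may replace $G^2$ by $\E\norm{\gtilde_k}^2$ in
each $\varepsilon_k$.
\end{remark}

\section{Proofs for the Optimal Schedule}

\subsection{The Sum-of-Squares Identity}
\label{app:squares}

\begin{proof}[Proof of Theorem~\ref{thm:schedule}]
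Let $1\leq k<T$ and $r=r_{T-k}$. Since $\omega_k=W_k-W_{k+1}$, expanding both
squares and using \eqref{eq:recursion} gives
\[
 \frac{(W_k-rW_{k+1})^2-\omega_k^2}{W_{k+1}}
 =(r^2-1)W_{k+1}-2(r-1)W_k
 =c_{T-k}W_{k+1}-c_{T-k+1}W_k.
\]
Summed over $k$, the right side telescopes to $c_1W_T-c_TW_1=\omega_T-c_T$. This
is \eqref{eq:squares}. All its squares vanish exactly when $W_{k+1}=W_k/r_{T-k}$
for every $k<T$. Together with $W_1=1$, these equations are equivalent to
\eqref{eq:optimizer}. That schedule has unit sum, and it is positive because every
$r_n>1$.
\end{proof}

\subsection{The Linear Limit}
\label{app:linear}

\begin{proof}[Proof of Proposition~\ref{prop:linear}]
\emph{Part 1: the cost.}
By \eqref{eq:recursion}, $r_n=1+c_{n+1}/2$, and squaring gives
$c_n=c_{n+1}+c_{n+1}^2/4$. So $c_n$ decreases to a limit $\ell$ with
$\ell=\ell+\ell^2/4$, that is, to zero. Therefore
\[
 \frac1{c_{n+1}}-\frac1{c_n}=\frac1{4+c_{n+1}}\longrightarrow\frac14,
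\]
and averaging these increments gives $c_n\sim4/n$. It follows that
$\log r_n\sim2/n$ and $1-1/r_n\sim2/n$.

\medskip
\emph{Part 2: the profile.}
Let $k=1+\lfloor\tau(T-1)\rfloor$ and $m=T-k$, so that
$m\sim(1-\tau)T\to\infty$. By \eqref{eq:optimizer},
\[
 -\log W_k^\star=\sum_{n=m+1}^{T-1}\log r_n
 =(2+o(1))\sum_{n=m+1}^{T-1}\frac1n\longrightarrow-2\log(1-\tau),
\]
where the sums are empty if $\tau=0$. Hence
\[
 T\omega_k^\star=W_k^\star\cdot T\Bigl(1-\frac1{r_m}\Bigr)
 \longrightarrow(1-\tau)^2\cdot\frac2{1-\tau}=2(1-\tau).\qedhere
\]
\end{proof}

\end{document}
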